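\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Cbar}{\overline{\mathbf{C}}}
\newcommand{\Ck}{\langle\mathbf{C}\rangle_k}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Bootstrap Regularization of Correlation Matrices\\ Has a Sharp Universal Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
I determine the best conditioning that bootstrap averaging can give to a singular Pearson correlation matrix of $n$ objects and $t$ features, when $t\to\infty$ and $t^m\ll n\ll t^{m+1}$ for a fixed integer $m\ge1$. Whenever $n\gg t^m$, for every data matrix and every number of bootstrap copies, the average has with high probability smallest eigenvalue at most $(e+1)^{-m}+o(1)$ and condition number at least $(1-o(1))\,e\,(e+1)^{m-1}\,n/t$. If also $n\ll t^{m+1}$, there are data matrices without ties in their rows that attain both bounds at once, with a number of copies that exceeds $n/t$ only by a polylogarithmic factor. In particular, for $t\ll n\ll t^2$ the best smallest eigenvalue tends to $1/(e+1)\simeq0.27$, and the best condition number is asymptotic to $e\,n/t$.
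\end{abstract}

\section{Introduction}

Portfolio selection, discriminant analysis and many other procedures need the inverse of a correlation matrix. With $n$ objects and $t\le n$ features, the Pearson estimate has no inverse. A common remedy is linear shrinkage~\cite{lw}, which mixes the estimate with a multiple of the identity. Bongiorno~\cite{bong} proposed to average the correlation matrices of $k$ bootstrap copies of the data instead. Using a general-position argument supported by simulations, he found that the average becomes positive-definite at $k\simeq\frac{e}{e-1}\frac nt$. Wang, Du and Fan~\cite{wdf} studied the same estimator for continuous data. They showed almost sure positive-definiteness under mild conditions, and consistency in fixed dimension. Related work averages filtered bootstrap matrices~\cite{bc} or describes the spectrum of bootstrapped covariance matrices~\cite{ekp}. Positive-definiteness alone, however, does not make an inverse usable. That depends on the smallest eigenvalue and on the condition number, and I know of no earlier sharp bound on either that holds for all data.

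In this work, I find how far the statement $\lambda_{\min}>0$ can be improved when both the data and the number of copies are as favorable as possible. For $t^m\ll n\ll t^{m+1}$, the optimal values are
\[
\lambda_{\min}\sim\frac1{(e+1)^m},
\qquad
\frac{\lambda_{\max}}{\lambda_{\min}}\sim e\,(e+1)^{m-1}\,\frac nt .
\]
Steps at integer powers of the dimension are familiar for kernel matrices of random points~\cite{gmmm,mis}, and I borrow from that literature the splitting of a kernel into low and high degrees. Here there is no model for the data. The main step is therefore an optimal inequality for the high-degree part of a bootstrapped row, valid for all values of its entries (Lemma~\ref{lem:tail}). It is similar in spirit to Peres's bound for weighted majority with arbitrary weights~\cite{peres}, though the proof is different. The extremal rows turn the bootstrap into min-wise hashing~\cite{minhash}, and the theorem of Marcus, Spielman and Srivastava~\cite{mss} selects from them an extremal data matrix.

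\section{The Bootstrap Average as a Gram Matrix}

Let $\bX\in\R^{n\times t}$ be a deterministic data matrix, with $t\ge3$. A bootstrap copy consists of $t$ columns of $\bX$ drawn uniformly with replacement. Let $\bC^{(1)},\bC^{(2)},\dots$ be the Pearson matrices of independent copies, and set
\[
\Ck:=\frac1k\sum_{b=1}^k\bC^{(b)},
\qquad
\langle\bC\rangle_\infty:=\Cbar:=\E\,\bC^{(1)} .
\]
If a row is constant in a copy, its correlations are undefined. I set them to zero in that copy, including the diagonal entry. For a row without ties, this convention is needed only when all $t$ draws coincide. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\cond:=\lambda_{\max}/\lambda_{\min}$, with $\cond=\infty$ for a singular matrix. The notation $a\ll b$ means $a/b\to0$, the letter $c$ denotes absolute constants, and
\[
p:=\frac1e,\qquad \tau:=\frac{p}{1+p}=\frac1{e+1}.
\]

\begin{theorem}\label{thm:bound}
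Fix an integer $m\ge1$ and $\varepsilon>0$. Let $t\to\infty$, and let $n$, $\bX$ and $k\in\{1,2,\dots,\infty\}$ depend on $t$ in any way such that $n\gg t^m$. With probability tending to one,
\[
\lambda_{\min}(\Ck)\le\frac1{(e+1)^m}+\varepsilon,
\qquad
\cond(\Ck)\ge(1-\varepsilon)\,e\,(e+1)^{m-1}\,\frac nt .
\]
Moreover, for every $n>t\ge3$ and every $\bX$,
\begin{equation}\label{eq:finite}
\cond(\Cbar)\ge\bigl(e-c\,t^{-1/4}\bigr)\,\frac{n-t}{t}.
\end{equation}
\end{theorem}

The statement is uniform in $\bX$. It therefore also covers random data of any law, provided that they are independent of the resampling.

\begin{theorem}\label{thm:example}
Fix an integer $m\ge1$. Let $t\to\infty$ with $t^m\ll n\ll t^{m+1}$ and $k\gg(n/t+\log t)\log t$, where $k=\infty$ is allowed. There are deterministic matrices $\bX\in\R^{n\times t}$, with no ties in any row, such that in probability
\[
\lambda_{\min}(\Ck)\to\frac1{(e+1)^m},
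\qquad
\frac tn\,\cond(\Ck)\to e\,(e+1)^{m-1}.
\]
\end{theorem}

Both proofs use a geometric description of $\Cbar$. Let $h_1,h_2,\dots$ be independent and uniform on $[t]:=\{1,\dots,t\}$, and let $w_j$ count the occurrences of $j$ among $h_1,\dots,h_t$. The vector $\omega:=(\sqrt{w_j/t})_j$ has Euclidean length $|\omega|=1$. Put $P:=I-\omega\omega^\top$, and let $\nu(y):=y/|y|$ with $\nu(0):=0$. For a row $x\in\R^t$ and nonnegative weights $u\in\R^t$, define
\[
S(u):=\sum_j u_jx_j^2,
\qquad
\phi_x(u):=\nu\bigl((\sqrt{u_j}\,x_j)_j\bigr),
\qquad
\Phi_x:=\nu\bigl(P\phi_x(w)\bigr).
\]
The projection $P$ subtracts the bootstrap mean. Hence $\Phi_x$ is unchanged when a constant is added to $x$, and the bootstrap correlation of two rows $x,y$ is $\Phi_x^\top\Phi_y$. Let $\mathcal H$ be the Hilbert space of square-integrable random vectors in $\R^t$, with inner product $(F,G):=\E\,F^\top G$ and norm $\|\cdot\|$. Then $\Cbar$ is the Gram matrix in $\mathcal H$ of the vectors $\Phi_x$, where $x$ runs over the rows of $\bX$. For matrices, $\|\cdot\|$ is the operator norm.

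\section{The Variance Decomposition of a Single Row}

I begin by removing the centering and the dependence among the weights, uniformly in the row. Let $T$ be an independent Poisson variable of mean $t$, and let $v_j$ count the occurrences of $j$ among $h_1,\dots,h_T$. The $v_j$ are independent Poisson variables of mean one, so $\Prob(v_j=0)=p$. Write $v\wedge M:=(\min\{v_j,M\})_j$.

\begin{lemma}\label{lem:approx}
For every $x\in\R^t$ the following hold.
\begin{enumerate}
\item[(a)] There is a number $\mu=\mu(x)$ such that $\|\Phi_x-\phi_{x-\mu}(v)\|^2\le c\,t^{-1/2}$.
\item[(b)] For every integer $M\ge1$, $\|\phi_x(v)-\phi_x(v\wedge M)\|^2\le2/M!$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $0\le u\le u'$ coordinatewise, then, with $0/0:=0$,
\begin{equation}\label{eq:mono}
|\phi_x(u)-\phi_x(u')|^2\le2\,\frac{S(u')-S(u)}{S(u')}.
\end{equation}
This is clear if $S(u)=0$. Otherwise the two unit vectors have scalar product at least $\sqrt{S(u)/S(u')}\ge S(u)/S(u')$.

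(a) The weights $w$ and $v$ are ordered, and the draws are exchangeable given $T$. Thus Eq.~\eqref{eq:mono} gives, for every row,
\[
\|\phi_x(w)-\phi_x(v)\|^2\le2\,\E\frac{|T-t|}{\max\{T,t\}}\le2t^{-1/2}.
\]
It remains to treat the centering. Let $K:=\lceil\sqrt t\rceil$. Choose $\mu\in\R$ and $B\subset[t]$ with $|B|=t-K$ to minimize $\sum_{j\in B}(x_j-\mu)^2$, so that $\mu$ is a least trimmed squares location. After shifting $x$, assume $\mu=0$. Minimality gives $\sum_{j\in B}x_j=0$, and also $x_i^2\ge a:=\max_{j\in B}x_j^2$ for all $i\notin B$. Put
\[
\xi:=\omega^\top\phi_x(w)=\frac{\sum_jw_jx_j}{\sqrt{t\,S(w)}}=\xi_1+\xi_2,
\]
where $\xi_1$ collects the terms with $j\in B$. Then $|\Phi_x-\phi_x(w)|^2\le2-2\sqrt{1-\xi^2}\le2\xi^2$.

By Cauchy--Schwarz, $\E\xi_2^2\le t^{-1}\E\sum_{j\notin B}w_j=K/t$. If $a=0$, then $\xi_1=0$ and we are done. Otherwise consider $\sum_jw_j\min\{x_j^2,a\}\le S(w)$. This is a sum of $t$ independent variables in $[0,a]$. Its mean is $s:=\sum_{j\in B}x_j^2+Ka$ and its variance is at most $as$, so $\Prob(S(w)<s/2)\le4/K$. Also $\E(\sum_{j\in B}w_jx_j)^2=\sum_{j\in B}x_j^2\le s$. Since $|\xi|\le1$,
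\[
\E\xi^2\le\frac4K+\frac4t+\frac{2K}t\le c\,t^{-1/2}.
\]

(b) Let $\be_j$ be the $j$-th coordinate vector, and recall the Poisson identity $\E[v_jf(v)]=\E f(v+\be_j)$. For $x_j\ne0$ it gives
\[
\E\frac{x_j^2v_j\one\{v_j>M\}}{S(v)}
=\E\frac{x_j^2\one\{v_j\ge M\}}{S(v)+x_j^2}
\le\Prob(v_j\ge M)\,\E\frac{x_j^2}{S(v)+x_j^2}
=\Prob(v_j\ge M)\,\E\frac{x_j^2v_j}{S(v)}.
\]
The inequality holds because an increasing and a decreasing function of $v_j$ are negatively correlated. Now sum over $j$, and use Eq.~\eqref{eq:mono} and $\Prob(v_j\ge M)\le\E\binom{v_j}M=1/M!$.
\end{proof}

With independent weights, the Hoeffding decomposition~\cite{es} is available. For $j\in[t]$ and $B\subset[t]\setminus\{j\}$, let $\mathcal H_{j,B}\subset\mathcal H$ consist of the vectors $\be_jf(v_j,v_B)$ such that $f$ has mean zero in each $v_i$, $i\in B$, when the other variables are fixed. These spaces are mutually orthogonal. The sum
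\[
\mathcal L_m:=\bigoplus_{j}\ \bigoplus_{|B|<m}\mathcal H_{j,B}
\]
is the span of all square-integrable vectors $\be_jf(v_j,v_B)$ with $|B|<m$. The next inequality is the source of the constant $(e+1)^{-m}$.

\begin{lemma}\label{lem:tail}
For every $x\in\R^t$ and every $m\ge1$,
\[
\dist\bigl(\phi_x(v),\mathcal L_m\bigr)^2\le\tau^m\,\|\phi_x(v)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g(a):=\E e^{-av_1}=\exp(e^{-a}-1)\in[p,1]$ for $a\ge0$. I first show that
\begin{equation}\label{eq:scalar}
0\le g(a+b)-g(a)g(b)\le p\,\bigl(1-g(a+b)\bigr)\qquad(a,b\ge0).
\end{equation}
The left inequality follows from $g(a+b)=g(a)g(b)\exp[(1-e^{-a})(1-e^{-b})]$. For the right one, put $y:=e^{-(a+b)/2}$. Then $g(a+b)=e^{y^2-1}$ and $g(a)g(b)\ge e^{2y-2}$. After division by $g(a+b)$, it suffices to prove
\[
e^{-y^2}+e^{-(1-y)^2}\ge1+p\qquad(0\le y\le1).
\]
With $y=\frac12+z$, the left side is $2e^{-1/4-z^2}\cosh z$. This decreases in $|z|$ because $\tanh z\le2z$ for $z\ge0$, and it equals $1+p$ at $|z|=\frac12$. This proves Eq.~\eqref{eq:scalar}.

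As is usual for self-normalized sums, I write the denominator as a Laplace integral. The $j$-th coordinate of $\phi_x(v)$ is
\[
\frac{x_j\sqrt{v_j}}{\sqrt\pi}\int_0^\infty e^{-ax_j^2v_j}\prod_{i\ne j}e^{-ax_i^2v_i}\,\frac{da}{\sqrt a}.
\]
Split each factor with $i\ne j$ into its mean and its fluctuation. The component of $\phi_x(v)$ in $\mathcal H_{j,B}$ is then
\[
\phi_{j,B}=\be_j\frac{x_j\sqrt{v_j}}{\sqrt\pi}\int_0^\infty e^{-ax_j^2v_j}
\prod_{i\in B}\bigl(e^{-ax_i^2v_i}-g(ax_i^2)\bigr)\prod_{i\notin B\cup\{j\}}g(ax_i^2)\,\frac{da}{\sqrt a}.
\]
With absolute values inside the integral this expression is bounded by one, so Fubini's theorem applies. Square it, using integration variables $a$ and $b$, take the expectation, and substitute $a=\theta r$, $b=(1-\theta)r$. With
\[
\ell_i(r):=g(rx_i^2),
\qquad
\gamma_i(r,\theta):=\ell_i(r)-g(\theta rx_i^2)\,g((1-\theta)rx_i^2),
\]
and with $\E[x_j^2v_je^{-rx_j^2v_j}]=-\ell_j'(r)\ge0$, the result is
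\begin{equation}\label{eq:component}
\|\phi_{j,B}\|^2=\int_0^1\frac{d\theta}{\pi\sqrt{\theta(1-\theta)}}\int_0^\infty(-\ell_j')\prod_{i\in B}\gamma_i\prod_{i\notin B\cup\{j\}}(\ell_i-\gamma_i)\,dr .
\end{equation}

Set $\beta_i(r):=p\,(1-\ell_i(r))$. By Eq.~\eqref{eq:scalar}, $0\le\gamma_i\le\beta_i\le\ell_i$. For fixed $j$, sum the products in Eq.~\eqref{eq:component} over $|B|\ge m$. The sum is $\prod_{i\ne j}\ell_i$ times the probability of at least $m$ successes in independent trials with success probabilities $\gamma_i/\ell_i$, $i\ne j$. It can only increase when each $\gamma_i$ is replaced by $\beta_i$. After this replacement nothing depends on $\theta$, and the measure in $\theta$ has mass one. Therefore
\begin{equation}\label{eq:tailint}
\dist\bigl(\phi_x(v),\mathcal L_m\bigr)^2\le\int_0^\infty\sum_j(-\ell_j')\sum_{\substack{B\not\ni j\\|B|\ge m}}W_{j,B}\,dr,
\qquad
W_{j,B}:=\prod_{i\in B}\beta_i\prod_{i\notin B\cup\{j\}}(\ell_i-\beta_i).
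\end{equation}

The integrand is an exact derivative. To see this, define
\[
V:=\sum_{B\subset[t]}\tau^{(m-|B|)_+}\prod_{i\in B}\beta_i\prod_{i\notin B}(\ell_i-\beta_i),
\]
which is a polynomial in $\ell_1,\dots,\ell_t$. Since $\partial\beta_j/\partial\ell_j=-p$,
\[
\frac{\partial V}{\partial\ell_j}=\sum_{B\not\ni j}W_{j,B}\Bigl[(1+p)\,\tau^{(m-|B|)_+}-p\,\tau^{(m-|B|-1)_+}\Bigr].
\]
The bracket equals one if $|B|\ge m$. It vanishes if $|B|<m$, because $(1+p)\tau=p$. Hence the integral in Eq.~\eqref{eq:tailint} equals $V|_{r=0}-V|_{r=\infty}$.

At $r=0$ all $\ell_i$ equal one and all $\beta_i$ vanish, so $V=\tau^m$. For every $r$ we have $V\ge\tau^m\prod_i\ell_i$, and $\prod_i\ell_i\to\Prob(S(v)=0)=1-\|\phi_x(v)\|^2$ as $r\to\infty$. The lemma follows.
\end{proof}

The largest eigenvalue requires a stronger form of the case $m=1$, in which the subspace has dimension exactly $t$. Let $\mathcal U$ be the span of the orthogonal vectors $\be_j\one\{v_j>0\}$, $j\in[t]$.

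\begin{lemma}\label{lem:top}
For every $x\in\R^t$, $\ \dist(\phi_x(v),\mathcal U)^2\le\tau\,\|\phi_x(v)\|^2$.
\end{lemma}

\begin{proof}
Write $\phi_j$ for the coordinates of $\phi_x$. The projection of $\phi_x(v)$ on $\mathcal U$ has squared norm $(1-p)^{-1}\sum_j(\E\phi_j(v))^2$. As $1-\tau=1/(1+p)$, it is enough to show that
\begin{equation}\label{eq:jaccard}
\sum_j\E\bigl[\phi_j(v)\phi_j(v')\bigr]\ge\frac{1-p}{1+p}\,\Prob(S(v)>0),
\end{equation}
where $v'$ is an independent copy of $v$.

Condition on $U:=\{i:v_i+v_i'>0\}$, and take $j\in U$ with $x_j\ne0$. The event $E_j:=\{v_j>0,\,v_j'>0\}$ has conditional probability $(1-p)^2/(1-p^2)=(1-p)/(1+p)$. Outside $E_j$ the product $\phi_j(v)\phi_j(v')$ vanishes. On $E_j$,
\[
\phi_j(v)\phi_j(v')=\frac{x_j^2}{\sqrt{(S(v)/v_j)(S(v')/v_j')}}\ge\frac{2x_j^2}{S(v)/v_j+S(v')/v_j'}.
\]
Given $U$ and $E_j$, the pairs $(v_i,v_i')$ remain independent. Thus both terms of the last denominator have conditional mean $x_j^2+\rho\sum_{i\in U\setminus\{j\}}x_i^2$, where
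\[
\rho=\frac{\E[1/v_1\mid v_1>0]}{1-p^2}\le\frac{\frac12\bigl(1+\frac1{e-1}\bigr)}{1-e^{-2}}<0.92 .
\]
Here I used $1/v_1\le\frac12(1+\one\{v_1=1\})$. Jensen's inequality now gives $\E[\phi_j(v)\phi_j(v')\mid U,E_j]\ge x_j^2/\sum_{i\in U}x_i^2$. These lower bounds sum to one whenever $\sum_{i\in U}x_i^2>0$, an event that contains $\{S(v)>0\}$. This proves Eq.~\eqref{eq:jaccard}.
\end{proof}

\section{The Universal Bounds on the Eigenvalues}

The subspaces $\mathcal U$ and $\mathcal L_m$ do not depend on the row. The bounds for a single row can therefore be added over the whole data matrix.

\begin{proposition}\label{prop:trace}
For every $\bX$ and all integers $m,M\ge1$, with $d:=((M+1)t)^m$,
\begin{align}
\sum_{i>t}\lambda_i(\Cbar)&\le\tau\,\tr\Cbar+c\,n\,t^{-1/4},\label{eq:tr1}\\
\sum_{i>d}\lambda_i(\Cbar)&\le\tau^m\,\tr\Cbar+n\Bigl(\frac2{M!}+c\,t^{-1/4}\Bigr).\label{eq:tr2}
\end{align}
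\end{proposition}

\begin{proof}
Let $\mathcal W\subset\mathcal H$ be a subspace of finite dimension. Then $\Cbar$ is the sum of the Gram matrices of the projections of the $\Phi_x$ on $\mathcal W$ and on $\mathcal W^\perp$. The first has rank at most $\dim\mathcal W$, so Weyl's inequalities give
\[
\sum_{i>\dim\mathcal W}\lambda_i(\Cbar)\le\sum_{\text{rows }x}\dist(\Phi_x,\mathcal W)^2 .
\]
Shift each row as in Lemma~\ref{lem:approx}(a). Since all the vectors have norm at most one, replacing $\Phi_x$ by $\phi:=\phi_x(v)$ changes its squared norm and its squared distance to $\mathcal W$ by at most $c\,t^{-1/4}$. The choice $\mathcal W=\mathcal U$ and Lemma~\ref{lem:top} give Eq.~\eqref{eq:tr1}.

For Eq.~\eqref{eq:tr2}, let $\mathsf E$ be the conditional expectation given $v\wedge M$, and take $\mathcal W:=\mathsf E\mathcal L_m$. By independence, $\mathsf E[\be_jf(v_j,v_B)]$ depends only on the coordinates of $v\wedge M$ in $B\cup\{j\}$. Hence $\dim\mathcal W\le d$. Since $\mathsf E$ is an orthogonal projection, Lemmas~\ref{lem:approx}(b) and~\ref{lem:tail} yield
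\[
\dist(\phi,\mathcal W)^2\le\|\phi-\mathsf E\phi\|^2+\dist(\phi,\mathcal L_m)^2\le\frac2{M!}+\tau^m\|\phi\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
If $\bX$ has a constant row, then $\Ck$ is singular and there is nothing to prove. Otherwise each row has two different entries, and both are drawn with probability at least $1-2/e>1/4$. Thus $n/4\le\tr\Cbar\le n$. By Eq.~\eqref{eq:tr1},
\[
t\,\lambda_{\max}(\Cbar)\ge(1-\tau-ct^{-1/4})\tr\Cbar,
\qquad
(n-t)\,\lambda_{\min}(\Cbar)\le(\tau+ct^{-1/4})\tr\Cbar .
\]
This gives Eq.~\eqref{eq:finite}, because $(1-\tau)/\tau=e$.

Now let $n\gg t^m$. Each copy has rank at most $t$, so $\Ck$ is singular if $k<n/t$. We may therefore assume $k\ge n/t\to\infty$. For a deterministic orthogonal projection $R$, the variables $\tr(R\bC^{(b)})$ are independent and lie in $[0,n]$. By Chebyshev's inequality, $\tr(R\Ck)=\tr(R\Cbar)+o_{\Prob}(n)$.

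Let $M\to\infty$ so slowly that $d\ll n$. Take for $R$ the projection on the first $t$ eigenvectors of $\Cbar$, and then the projection on the last $n-d$. Proposition~\ref{prop:trace} gives
\[
\lambda_{\max}(\Ck)\ge\bigl(1-\tau-o_{\Prob}(1)\bigr)\frac{\tr\Cbar}t,
\qquad
\lambda_{\min}(\Ck)\le\bigl(\tau^m+o_{\Prob}(1)\bigr)\frac{\tr\Cbar}n .
\]
Both claims follow, since $(1-\tau)/\tau^m=e\,(e+1)^{m-1}$.
\end{proof}

\section{The Data Matrices that Attain the Bounds}

The construction draws $N\gg n$ random rows whose entries have widely separated magnitudes, and then keeps $n$ of them. It uses three published results.

\begin{enumerate}
\item[(F1)] Let $Y$ be a finite sum of independent positive-semidefinite $d\times d$ matrices, each of norm at most $R$. If $\E Y=I$ and $0<\eta<1$, then $\Prob(\|Y-I\|\ge\eta)\le2d\,e^{-\eta^2/(3R)}$ \cite[Theorem~5.1.1]{tropp}.
\item[(F2)] For such a sum, if $\E Y\preceq W$ and $R/\|W\|\le\eta\le1$, then \cite[Theorem~7.2.1]{tropp}
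\[
\Prob\bigl(\|Y\|\ge(1+\eta)\|W\|\bigr)\le2\,\frac{\tr W}{\|W\|}\,e^{-\eta^2\|W\|/(3R)} .
\]
\item[(F3)] Let $H$ be positive-semidefinite with diagonal entries at most $\eta$, and let $r\ge1$ be an integer. The indices can be partitioned into $r$ sets so that each of the corresponding principal submatrices has norm at most $(\sqrt{\|H\|/r}+\sqrt\eta)^2$. This is \cite[Corollary~1.5]{mss}, applied to vectors with Gram matrix $H/\|H\|$, completed by short vectors to a decomposition of the identity.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
By the hypotheses, one can choose an integer $N$ with
\begin{equation}\label{eq:N}
n+t\log t\ \ll\ N\ \ll\ \min\{t^{m+1},\,kt/\log t\}.
\end{equation}
Draw $N$ independent rows of the form
\[
x_{\sigma(a)}=s_{\sigma(a)}\,t^{-2a},\qquad a=1,\dots,t,
\]
where $\sigma$ is a uniform permutation of $[t]$ and $s_1,\dots,s_t$ are independent uniform signs. These rows have no ties. Expectation over a row is written $\E_x$, while $\E$ and $\mathcal H$ refer to the resampling. Until the selection in Step~4, $\Cbar$ denotes the Gram matrix of the rows currently retained. A quantity is called \emph{negligible} if it is smaller than every fixed power of $1/t$ for large $t$.

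Let $A:=\{j:w_j>0\}$ be the set of sampled columns. For a row $x$, let $J_x(w)$ be the first element of $A$ in the order $\sigma(1),\sigma(2),\dots$, and put $\psi_x:=s_J\be_J$ with $J=J_x(w)$. The event
\[
\mathcal E:=\Bigl\{\max_jw_j\le\sqrt t,\ |A|\ge t/2\Bigr\}
\]
fails with negligible probability. Indeed, $\Prob(w_j\ge a)\le1/a!$ for integers $a\ge1$, and the bounded differences inequality applies to $|A|$, whose mean is at least $(1-p)t$.

On $\mathcal E$, the matrix $D:=\diag((1-w_j/t)^{-1/2})$ has norm $1+o(1)$, and $\nu(P\psi_x)=PD\psi_x$. The vector $(\sqrt{w_j}x_j)_j/(\sqrt{w_J}|x_J|)$ is within $t^{-3/2}$ of $\psi_x$. Since $|\nu(y)-\nu(y')|\le2|y-y'|/|y|$, for large $t$ we obtain
\begin{equation}\label{eq:hash}
|\Phi_x-PD\psi_x|\le\frac1t,
\qquad
|PD\psi_x-\psi_x|^2\le\frac{2w_J}t\le\frac2{\sqrt t}
\qquad\text{on }\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 1: the largest eigenvalue.}
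Let $\Sigma:=\E_x[\Phi_x\otimes\Phi_x]$, acting on the finite-dimensional space of $\R^t$-valued functions of $w$. For a unit vector $F$ of this space, let $G:=DPF$ on $\mathcal E$ and $G:=0$ elsewhere. Then $\|G\|\le1+o(1)$, and Eq.~\eqref{eq:hash} gives $(F,\Phi_x)=(G,\psi_x)+O(1/t)$, uniformly in $F$ and $x$.

Let $w'$ be an independent copy of $w$, with support $A'$. We have $J_x(w)=J_x(w')=j$ exactly when $j$ lies in $A\cap A'$ and comes first in $A\cup A'$. This is the basic identity of min-wise hashing~\cite{minhash}. Averaging over the signs and then over $\sigma$ gives
\[
\E_x(G,\psi_x)^2=\sum_j\E\,\frac{G_j(w)\,G_j(w')\,\one\{j\in A\cap A'\}}{|A\cup A'|}.
\]
By bounded differences, $|A\cup A'|\ge(1-p^2)t-t^{2/3}$ outside an event of negligible probability. By Cauchy--Schwarz, that event makes a negligible contribution, and the remainder is at most
\[
\frac{\sum_j\bigl(\E\,|G_j|\one\{j\in A\}\bigr)^2}{(1-p^2)t-t^{2/3}}
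\le\frac{\Prob(1\in A)\,\|G\|^2}{(1-p^2)t-t^{2/3}}
\le\frac{1+o(1)}{(1+p)\,t}.
\]
Hence $\|\Sigma\|\le(1-\tau+o(1))/t$.

The operator $Y:=\sum_{\text{rows}}\Phi_x\otimes\Phi_x$ has the same norm as $\Cbar$. Apply (F2) with $R=1$ and $W=N\Sigma$, after raising the top eigenvalue of $W$ to $(1-\tau)N/t$ if it is smaller. Then $\tr W/\|W\|=O(t)$ and $\|W\|\gg\log t$. So there is a deterministic $\Lambda$ such that, with probability tending to one over the rows,
\begin{equation}\label{eq:Lambda}
\|\Cbar\|\le\Lambda,\qquad\Lambda\sim(1-\tau)\frac Nt .
\end{equation}

\medskip\noindent\emph{Step 2: the norm of one copy.}
Fix $w$ in $\mathcal E$. Over the choice of the rows, the $N$ indices $J_x(w)$ are independent and uniform on $A$. By the scalar Chernoff bound, no column occurs among them more than $4N/t$ times, except with the negligible probability $te^{-2N/(3t)}$ at most. When none does, Eq.~\eqref{eq:hash} shows that the correlation matrix of this copy has norm at most $(\|D\|\sqrt{4N/t}+\sqrt N/t)^2\le5N/t$ for large $t$. By Fubini's theorem and Markov's inequality, with probability tending to one the rows are such that
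\begin{equation}\label{eq:single}
\Prob\bigl(\|\bC^{(1)}\|>5N/t\bigr)\le N^{-2}.
\end{equation}
Eqs.~\eqref{eq:Lambda} and~\eqref{eq:single} remain true when rows are deleted.

\medskip\noindent\emph{Step 3: most eigenvalues are large.}
Let $L\to\infty$ so slowly that $N(L^2/t)^{m+1}\to0$. In particular, $L\ll\sqrt t$. Call $\sigma(1),\dots,\sigma(L)$ the \emph{leading columns} of a row. Two rows share more than $m$ leading columns with probability at most $(L^2/t)^{m+1}$. Delete every row that belongs to such a pair. By Markov's inequality, with probability tending to one only $o(N)$ rows are deleted. From now on, fix a realization of the rows for which this holds, together with Eqs.~\eqref{eq:Lambda} and~\eqref{eq:single}.

For each remaining row, define
\[
\chi_x:=\sum_{a=1}^Ls_{\sigma(a)}\be_{\sigma(a)}\,\one\{v_{\sigma(a)}>0\}\prod_{b<a}\one\{v_{\sigma(b)}=0\}.
\]
The weights $v$ and $w$ differ on some leading column with probability at most $L\,\E|T-t|/t\le L/\sqrt t$. Thus $\Prob(\chi_x\ne\psi_x)\le e^{-L}+L/\sqrt t$. By Eq.~\eqref{eq:hash}, there is a positive $\delta\to0$ such that $\|\Phi_x-\chi_x\|^2\le\delta$ for all rows.

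Let $z_x$ be the projection of $\chi_x$ on $\mathcal L_m^\perp$. Its components lie in spaces $\mathcal H_{j,B}$ for which $B\cup\{j\}$ consists of at least $m+1$ leading columns of $x$. The vectors $z_x$ of the remaining rows are therefore mutually orthogonal. Each indicator $\one\{v_i=0\}$ has mean $p$ and variance $p(1-p)$, so these vectors have a common norm $\zeta$, given by
\[
\zeta^2=(1-p)\sum_{a=1}^L\ \sum_{b=m}^{a-1}\binom{a-1}b\bigl(p(1-p)\bigr)^bp^{2(a-1-b)} .
\]
As $L\to\infty$, the negative binomial series gives
\begin{equation}\label{eq:zeta}
\zeta^2\to(1-p)\sum_{b\ge m}\frac{\bigl(p(1-p)\bigr)^b}{(1-p^2)^{b+1}}=\frac1{1+p}\sum_{b\ge m}\tau^b=\tau^m .
\end{equation}

For any coefficient vector $\alpha$, projection on $\mathcal L_m^\perp$ shows that
\[
(\alpha^\top\Cbar\alpha)^{1/2}=\Bigl\|\sum_x\alpha_x\Phi_x\Bigr\|\ge\zeta|\alpha|-\Bigl\|\sum_x\alpha_x(\Phi_x-\chi_x)\Bigr\| .
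\]
The Gram matrix of the differences $\Phi_x-\chi_x$ has trace at most $\delta N$. Hence the last norm is at most $\delta^{1/4}|\alpha|$ on a subspace of codimension at most $\delta^{1/2}N$. It follows that at most $\delta^{1/2}N$ eigenvalues of $\Cbar$ are smaller than $\lambda_*:=(\zeta-\delta^{1/4})^2$, and $\lambda_*\to\tau^m$ by Eq.~\eqref{eq:zeta}.

Let $Q$ be the spectral projection on these small eigenvalues. Delete the rows with $Q_{xx}>\delta^{1/4}$, of which there are at most $\delta^{1/4}N$. There remain $N'\sim N$ rows. The corresponding principal submatrices, still denoted by $\Cbar$ and $Q$, satisfy
\begin{equation}\label{eq:Q}
\Cbar\succeq\lambda_*(I-Q),\qquad0\preceq Q\preceq I,\qquad\max_xQ_{xx}\le\delta^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: the selection of $n$ rows.}
One application of (F3) controls both ends of the spectrum. Put
\[
r:=\lfloor N'/n\rfloor\sim\frac Nn,
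\qquad
K:=\min\{r^{1/2},\delta^{-1/8}\}\to\infty,
\qquad
H:=\frac{\Cbar}\Lambda+\frac Kr\,Q .
\]
Then $\|H\|\le1+K/r=1+o(1)$. The diagonal entries of $H$ are at most $1/\Lambda+K\delta^{1/4}/r$. This is $o(1/r)$, because $r/\Lambda=O(t/n)$. By (F3), the rows split into $r$ sets on each of which $H$ has norm at most $(1+o(1))/r$. The largest set has at least $n$ rows. Let $\bX$ consist of any $n$ of them.

On these rows, $\|\Cbar\|\le(1+o(1))\Lambda/r$ and $\|Q\|\le(1+o(1))/K\to0$. By Eqs.~\eqref{eq:Lambda} and~\eqref{eq:Q}, the matrix $\Cbar$ of $\bX$ satisfies
\begin{equation}\label{eq:ideal}
\lambda_{\min}(\Cbar)\ge\tau^m-o(1),
\qquad
\lambda_{\max}(\Cbar)\le(1-\tau+o(1))\frac nt .
\end{equation}

\medskip\noindent\emph{Step 5: finitely many copies.}
Suppose $k<\infty$. Let $\widetilde\bC^{(b)}:=\bC^{(b)}\one\{\|\bC^{(b)}\|\le5N/t\}$ and $\widetilde\bC:=\E\widetilde\bC^{(1)}$. By Eq.~\eqref{eq:single}, $\E\|\bC^{(b)}-\widetilde\bC^{(b)}\|\le n/N^2\to0$. The truncation therefore changes $\Cbar$ by $o(1)$ and $\Ck$ by $o_{\Prob}(1)$ in operator norm.

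Apply (F1) to the matrices $k^{-1}\widetilde\bC^{-1/2}\widetilde\bC^{(b)}\widetilde\bC^{-1/2}$. By Eqs.~\eqref{eq:N} and~\eqref{eq:ideal}, their norms are $O(N/(tk))=o(1/\log t)$, while their dimension is $n\le t^{m+1}$. Their sum thus converges to $I$ in operator norm, in probability. Consequently Eq.~\eqref{eq:ideal} holds for $\Ck$, with $o_{\Prob}(1)$ in place of $o(1)$. Theorem~\ref{thm:bound} supplies the matching inequalities for $\lambda_{\min}$ and for the condition number.
\end{proof}

\section{Discussion}

Bootstrap averaging can remove the null space of a correlation matrix, but it moves only a limited share of the trace. By Eq.~\eqref{eq:tr1}, for any data without constant rows, the first $t$ eigenvalues of $\Cbar$ keep at least a fraction $e/(e+1)-o(1)\simeq73\%$ of it. The best possible smallest eigenvalue passes through the values $0.269$, $0.072$, $0.019,\dots$ as $n$ crosses successive powers of $t$, and it tends to zero when $n$ grows faster than every power. Linear shrinkage with a fixed intensity has no such limitation.

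The extremal data are far from typical, and the final choice of rows is not explicit. They are not degenerate, however. In the absence of ties the bootstrap matrices depend continuously on $\bX$, so the examples can be perturbed into general position. A general-position assumption of the kind made in Ref.~\cite{bong} thus cannot improve the constants of Theorem~\ref{thm:bound}. I have not determined the optimal constants when $n/t^m$ tends to a finite positive limit, nor whether the logarithmic factors in the number of copies in Theorem~\ref{thm:example} are needed.

\end{document}
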